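# The power of the Shapiro–Wilk and truncated Cramér–von Mises tests against arbitrary alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit laws of the Shapiro–Wilk statistic, of Kalemkerian's truncated Cramér–von Mises statistic and of its untruncated version are found under every sequence of alternatives. No contiguity, smoothness or moment condition is imposed. The three tests are asymptotically unbiased, uniformly over all distributions. The Shapiro–Wilk test is consistent exactly when $nD(F)\to\infty$, where $D$ is a capped squared Wasserstein distance to the normal family.

For each ordered pair of tests, we then determine how many observations one needs to match the power of the other against all distributions at once. The untruncated test matches Shapiro–Wilk with twice the sample, and 2 is the best constant. The truncated test needs a factor of larger order than $\sqrt{\ln n}$. Shapiro–Wilk needs an explicit multiple of $\ln n/(\ln\ln n)^2$ to match the untruncated test. Doubling the weight in the far tails gives a Cramér–von Mises test that asymptotically dominates all three at equal sample size.

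## 1. Definitions and notation

Let $\Phi$ and $\varphi$ be the distribution function and density of a standard normal variable $Z$. For $X_1,\dots,X_n$ iid from $F$, let $F_n$ be the empirical distribution function, $\overline X_n$ the mean and $S_n^2$ the variance (with divisor $n$). Let $\widehat F_n$ be the empirical distribution function of the $Y_i:=(X_i-\overline X_n)/S_n$, and let $\widehat b_n:=\sqrt n(\widehat F_n-\Phi)$. Put
$$\ell:=\ln n,\qquad k:=e^{\sqrt\ell},\qquad s(x):=n\Phi(-|x|).$$
For large $n$, define $a=a_n>0$ and $\beta=\beta_n>0$ by $s(a)=1$ and $s(\beta)=k$, and let $B:=[-\beta,\beta]$.

We write $\langle f_1,f_2\rangle_I:=\int_I f_1f_2/\varphi$ and $\|f\|_I^2:=\langle f,f\rangle_I$, omitting $I$ when $I=\mathbb R$. If $h_0,h_1,\dots$ are the orthonormal Hermite polynomials, then $e_j:=-\varphi h_{j-1}$, $j\ge1$, is an orthonormal basis for this product. The Wasserstein distance is given by $\mathcal W^2(H_1,H_2):=\int_0^1(H_1^{-1}-H_2^{-1})^2$.

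The statistics to be studied are
$$T_n:=\|\widehat b_n\|^2_{[-a,a]},\qquad C_n:=\|\widehat b_n\|^2,\qquad R_n:=n\mathcal W^2(\widehat F_n,\Phi),\qquad W_n:=\frac{\big(\sum_i (V^{-1}\mu)_iY_{(i)}\big)^2}{n|V^{-1}\mu|^2},$$
where $\mu$ and $V$ are the mean and covariance matrix of the standard normal order statistics.

Fix $\alpha\in(0,1)$. The tests TCVM, CVM and SW reject when $T_n$, $C_n$ and $n(1-W_n)$, respectively, exceed their null $(1-\alpha)$-quantiles. If $S_n=0$, these statistics and $R_n$ are set to $+\infty$. Powers are written $\pi_n^{\rm SW}(F)$, and so on.

For $\xi_j$ iid $N(0,1)$ and $|\delta|^2:=\sum_{j\ge3}\delta_j^2<\infty$, define
$$\zeta(\delta):=\sum_{j\ge3}\Big[\Big(\frac{\xi_j}{\sqrt j}+\delta_j\Big)^2-\frac1j\Big],\qquad \kappa_n:=\int_{-a}^a\frac{\Phi(1-\Phi)}{\varphi}-\frac32=\ln\ell+O(1).$$
Let $f_\zeta$ be the density of $\zeta:=\zeta(0)$ and $q$ its $(1-\alpha)$-quantile.

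The letters $c,K$ denote positive constants that may change from line to line. The letter $\tau$ denotes any quantity that is $O_P(k^{-c})$ for some $c>0$, so it absorbs powers of $\ell$. A statement holds "on" an event if it holds there apart from a set whose probability tends to zero.

## 2. Introduction

This paper determines the asymptotic power of SW, TCVM and CVM against every sequence of distributions (Theorem 1). It deduces a necessary and sufficient condition for the consistency of SW (Theorem 2), the exact worst-case efficiency of each test relative to the other two (Theorem 3), and a test that dominates all three (Theorem 4).

The test of Shapiro and Wilk (1965) owes its reputation largely to simulations, such as those of Stephens (1974). Its null theory came slowly. De Wet and Venter (1972) obtained the law of $\zeta$ for a simplified statistic, and treated related quadratic forms in 1973. Leslie, Stephens and Fotopoulos (1986) obtained the same law for $W_n$. Del Barrio, Cuesta-Albertos, Matrán and Rodríguez-Rodríguez (1999) derived it from the Wasserstein distance; their test is equivalent to the one based on $R_n$.

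Kalemkerian (2017) proposed $T_n$ as an empirical-process statistic with the same null limit. His simulations show that tests sharing this limit can behave very differently. At $n=50$, TCVM and CVM have powers 0.708 and 0.124 against the uniform law, but 0.098 and 0.199 against $t(10)$. This raises the question of what each test detects, and how much can be lost by using one in place of another.

Less is known under alternatives. Consistency against a fixed distribution is due to Sarkadi (1975) for the Shapiro–Francia variant and to Leslie et al. (1986) for SW. Gregory (1977) found noncentral limits for quadratic statistics under contiguous alternatives. Milošević, Nikitin and Obradović (2021) compared empirical-process tests of normality along given parametric families. Ermakov (2020, 2021) characterised the consistent sequences of alternatives for the classical Kolmogorov and Cramér–von Mises tests of a simple hypothesis. Those statistics have no divergent centring and are insensitive to a few extreme observations. We know of no corresponding result for the tests studied here.

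Our comparison is modelled on two theorems about rank tests: the efficiency bound 0.864 of Hodges and Lehmann (1956), and the domination theorem of Chernoff and Savage (1958). Here the worst case is taken over all alternatives, which may vary with $n$.

Section 3 introduces the quantities that govern the power. Section 4 proves the limit theorem, Section 5 compares the tests, and Section 6 concludes. Appendix 1 gives the extremal alternatives and treats the Anderson–Darling test. Appendix 2 passes from $R_n$ to $W_n$.

## 3. Aims and Approach

We want a measure of non-normality that exists without moments. Define
$$D(F):=\min_{u\ge0,\ v\in\mathbb R}\ \mathbb E\min\big\{1,\ \big(uF^{-1}(\Phi(Z))+v-Z\big)^2\big\}.$$
The minimum is attained. Indeed, along an unbounded sequence of pairs $(u,v)$, a subsequence of the maps $x\mapsto ux+v$ diverges at all points but at most one, so a constant map does at least as well in the limit.

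Fix a minimiser. Put $y(z):=uF^{-1}(\Phi(z))+v$ and $g(z):=y(z)-z$, and let $F^*$ be the distribution function of $y(Z)$. We realise the sample as $X_i=F^{-1}(\Phi(Z_i))$ with $Z_i$ iid $N(0,1)$. Let $r_n(x)$ count the $i$ with $y(Z_i)>x$ when $x>0$, and those with $y(Z_i)\le x$ when $x\le0$. Define
$$\delta_{jn}:=\sqrt n\,\langle F^*-\Phi,e_j\rangle_B,\qquad \Delta_n:=n\|F^*-\Phi\|^2_{[-a,a]},$$
$$G_n:=\sum_{i=1}^n g(Z_i)^2,\qquad L_n:=\int_{|x|>a}\frac{r_n(x)^2}{n\varphi(x)}\,dx.$$
The *signals* of the three tests are
$$\Sigma_n^{\rm SW}:=G_n,\qquad \Sigma_n^{\rm TCVM}:=\Delta_n+\frac{G_n^2}{4n},\qquad \Sigma_n^{\rm CVM}:=\Delta_n+L_n .$$
The signal of $R_n$ is also $G_n$.

Thus SW responds to the total squared displacement of the sample from a normal one. TCVM responds to a deterministic distance, and to outliers large enough to distort $S_n$. CVM also responds to individual observations slightly beyond $\pm a$.

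The main obstacle is that the noise in each statistic has size $\kappa_n\to\infty$, while the signals of interest are bounded. A triangle inequality therefore cannot separate them. Instead we write $\mathcal W^2$ as an integral of Cramér–von Mises type. Monotonicity of $y$ then forces the different integrands to agree on $B$, and the noise outside $B$ tends to zero.

## 4. Asymptotic distribution of the test statistics under arbitrary alternatives

**Theorem 1.** *Let $F=F^{(n)}$ be any sequence of distributions. Let $Q_n$ be one of $n(1-W_n)$, $R_n$, $T_n$, $C_n$, and let $\Sigma_n$ be its signal. Suppose that $\Sigma_n\to\Sigma$ in law on $[0,\infty]$ and that $\delta_{jn}\to\delta_j\in[-\infty,\infty]$ for each $j\ge3$.*

*(i) If $\Sigma=\infty$ a.s., then $Q_n-\kappa_n\to\infty$ in probability.*

*(ii) Otherwise $|\delta|^2<\infty$, $\Gamma:=\Sigma-|\delta|^2\ge0$ a.s., and*
$$Q_n-\kappa_n\longrightarrow\zeta(\delta)+\Gamma\quad\text{in law on }(-\infty,\infty],$$
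*with $\Gamma$ independent of $\zeta(\delta)$.*

By compactness, every subsequence has a further subsequence along which the hypotheses hold. The theorem applies along it, and so describes all possible limits.

The proof occupies the lemmas and propositions below. Mills' ratio gives, uniformly for $\sqrt\ell\le x<x'\le4\sqrt\ell$,
$$\ln\frac{s(x)}{s(x')}\sim\frac{x'^2-x^2}{2},\qquad \int_{-x}^x\frac{dt}{n\varphi(t)}\asymp\int_{x-1/x}^x\frac{dt}{n\varphi(t)}\asymp\frac1{\ell s(x)}.\tag{1}$$
Also $a\sim\beta\sim\sqrt{2\ell}$, and hence
$$\int_{\beta<|x|\le a}\frac{\Phi(-|x|)}{\varphi(x)}\,dx\le2\ln\frac a\beta\to0.\tag{2}$$

For a distribution function $H$, define its tail function by $r(x):=n(1-H(x))$ for $x>0$ and $r(x):=nH(x)$ for $x\le0$. For $x$ as in (1), we have $r\ge r(x)$ and $s\le Ks(x)$ on $[x-1/x,x]$. This and the symmetric fact give
$$r(\pm x)\le Ks(x)+K\sqrt{\ell s(x)}\,\sqrt n\,\|H-\Phi\|_{[-x,x]}.\tag{3}$$

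The first lemma is deterministic. Part (a) is a form of Lemma 2.1 of Jourdain (2012). Parts (a) and (b) give $\mathcal W^2(H,\Phi)\le2\|H-\Phi\|^2$. Jourdain, and in greater generality Peyre (2018), prove this with constant 4 for any reference density.

**Lemma 1.** *Let $H$ be the distribution function of $y(Z)$, where $y$ is any nondecreasing map. Put $D_0(H):=\mathbb E\min\{1,(y(Z)-Z)^2\}$, $J:=\varphi\circ\Phi^{-1}$ and*
$$m_H(x):=2\int_{\Phi(x)}^{H(x)}(\Phi^{-1}(u)-x)\,du=2\int_{\Phi(x)}^{H(x)}\frac{H(x)-u}{J(u)}\,du .$$

*(a) $\mathcal W^2(H,\Phi)=\int m_H$.*

*(b) $(H-\Phi)^2\le m_H\le2(H-\Phi)^2/\varphi$. Wherever $|H-\Phi|\le\eta\,\Phi(-|x|)$ with $\eta<1$,*
$$(1-\eta)m_H\le (H-\Phi)^2/\varphi\le(1+\eta)m_H.$$

*(c) $\int\min\{|H-\Phi|,\Phi(-|x|)\}^2/\varphi\le6D_0(H)$.*

*(d) If $\Delta:=n\|H-\Phi\|^2_{[-a,a]}$, then $nD_0(H)\le2\Delta+K(1+\sqrt{\ell\Delta})$.*

*(e) If $nD_0(H)\le\ell^2$ and $n$ exceeds an absolute constant, then $|y(z)-z|\le k^{-1/4}$ for $|z|\le\beta+1/\beta$, and $|H-\Phi|\le k^{-1/5}\Phi(-|x|)$ on $B$.*

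*Proof.* (a) We have
$$(y(Z)-Z)^2=2\int|x-Z|\,1\{x\text{ lies between }Z\text{ and }y(Z)\}\,dx.\tag{4}$$
Up to a null set, the indicator says that $\Phi(Z)$ lies between $\Phi(x)$ and $H(x)$. So the integrand, with its factor 2, has mean $m_H(x)$.

(b) The lower bound follows from $J\le1$. Put $u_0=\Phi(x)$ and $u_1=H(x)$. Since $J''=-1/J$, the function $J$ is concave and nonnegative on $[0,1]$. Hence $J(u)\ge J(u_0)(u_1-u)/(u_1-u_0)$ between $u_0$ and $u_1$, which gives the upper bound. Concavity also places $J(u)/J(u_0)$ between $u/u_0$ and $(1-u)/(1-u_0)$, which gives the last claim.

(c) Restricting (4) to $|x-Z|\le1$ produces $\min\{1,(y(Z)-Z)^2\}$. In $m_H(x)$, this replaces $H(x)$ by the nearest point of $[\Phi(x-1),\Phi(x+1)]$. That interval contains $\Phi(x)\pm\frac12\Phi(-|x|)$. Moving $H(x)$ towards $\Phi(x)$ decreases $m_H(x)$, so (b) with $\eta=1/2$ gives the claim.

(d) By (4), $nD_0(H)\le n\int_{-a}^am_H+2+r(a)+r(-a)$. Apply (b) and (3).

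(e) Put $\eta=k^{-1/4}$. If $|y(z)-z|>\eta$ at such a $z$, monotonicity gives $|y(t)-t|>\eta/2$ on an adjacent interval of length $\eta/2$. Then $nD_0(H)\ge c\eta^3n\varphi(\beta)\ge ck^{1/4}>\ell^2$, a contradiction. Consequently $\Phi(x-\eta)\le H(x)\le\Phi(x+2\eta)$ on $B$, and so $|H-\Phi|\le K\eta\beta\,\Phi(-|x|)$ there. ∎

Let $\Phi_n$ be the empirical distribution function of the $Z_i$, and put
$$b_n^0:=\sqrt n(\Phi_n-\Phi),\qquad \xi_{jn}:=n^{-1/2}\sum_ih_j(Z_i),\qquad \zeta_n:=\|b_n^0\|_B^2-\xi_{1n}^2-\tfrac12\xi_{2n}^2-\kappa_n.$$
The next expansion goes back to de Wet and Venter. We prove the joint form that we need.

**Lemma 2.** *For deterministic $f$ with $\|f\|<\infty$,*
$$\langle b_n^0,f\rangle=\sum_{j\ge1}\langle f,e_j\rangle\,\xi_{jn}/\sqrt j,$$
*and the part of the sum with $j\ge p$ has second moment at most $\|f\|^2/p$. Moreover,*
$$\lim_{p\to\infty}\limsup_{n\to\infty}\mathbb E\Big(\zeta_n-\sum_{j=3}^p\frac{\xi_{jn}^2-1}{j}\Big)^2=0 .$$

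*Proof.* Let $u_z:=1_{[z,\infty)}-\Phi$. Since $h_j'=\sqrt j\,h_{j-1}$, we have $\langle u_z,e_j\rangle=h_j(z)/\sqrt j$. The first claim follows from Parseval's identity and the orthonormality of the $\xi_{jn}$.

Next, $\|b_n^0\|_B^2=n^{-1}\sum_{i,i'}\chi_n(Z_i,Z_{i'})$ with $\chi_n(z,z'):=\langle u_z,u_{z'}\rangle_B$. By (2), the diagonal part has mean $\kappa_n+3/2+o(1)$. Its variance is $O(\ln\ell/k)$, because $\chi_n(z,z)\le Kn/k$ by (1).

The kernel $\chi_n$ is degenerate, with Hermite coefficients $\langle e_i,e_j\rangle_B/\sqrt{ij}$. Its squared $L^2$ distance from $\sum_{j\ge1}h_j(z)h_j(z')/j$ is
$$\sum_{i,j}\frac{\langle e_i,e_j\rangle_{B^c}^2}{ij}\le\sum_i\frac{\|e_i\|_{B^c}^2}{i^2}\to0,$$
where we used $2/(ij)\le i^{-2}+j^{-2}$. For a symmetric degenerate kernel $\chi$, the sum $n^{-1}\sum_{i\ne i'}\chi(Z_i,Z_{i'})$ has second moment at most $2\mathbb E\chi^2$. For $\chi=h_j(z)h_j(z')$ it equals $\xi_{jn}^2-1+o(1)$ in $L^2$. The second claim follows. ∎

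We first dispose of distant alternatives.

**Proposition 1.** *If $nD(F)>\ell^2$, then all three signals tend to infinity in probability, and $R_n,T_n,C_n\ge c\ell^2$ with probability tending to one.*

*Proof.* The claim on the signals follows from Chebyshev's inequality for $\sum_i\min\{1,g(Z_i)^2\}$ and from Lemma 1(d) for $F^*$.

For the statistics we use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). If $P_n$ is the empirical measure of $P$ and a class of sets has shatter function $\mathcal S$, then
$$\mathbb P\Big(\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\varepsilon\Big)\le4\,\mathcal S(2n)\,e^{-n\varepsilon^2/4}.$$
Apply it to the pairs $(X_i,Z_i)$ and the sets $\{|ux+v-z|>t\}$. These are unions of two half-planes, so $\mathcal S$ grows polynomially. With probability tending to one, all of them satisfy $P(A)\le2P_n(A)+K\ell/n$.

Take $(u,v)=(1/S_n,-\overline X_n/S_n)$ and integrate against $2t\,dt$ over $(0,1)$. Since the $Y_i$ and the $Z_i$ are similarly ordered,
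$$nD(F)\le2\sum_i\min\{1,(Y_i-Z_i)^2\}+K\ell\le4nD_0(\widehat F_n)+4nD_0(\Phi_n)+K\ell.$$
We have $\mathbb E\|b_n^0\|^2_{[-a,a]}=O(\ln\ell)$, so Lemma 1(d) gives $nD_0(\Phi_n)=O_P(\ell)$. Thus $R_n\ge nD_0(\widehat F_n)\ge\ell^2/5$ with probability tending to one. Lemma 1(d) then gives $C_n\ge T_n\ge c\ell^2$. ∎

Now let $nD(F)\le\ell^2$. For large $n$ the minimiser has $u>0$, so by invariance we may take $F=F^*$ and $X_i=y(Z_i)$. Put $\bar g:=g\,1\{|g|\le1\}$. For $h=1$ and for $h=y$, the function
$$t\mapsto\mathbb E[(g+th)^2;|g|\le1]+\mathbb P(|g|>1)$$
is at least $D(F)$ near $t=0$ and equals $D(F)$ at $0$. Hence $\mathbb E\bar g(Z)=0$ and $\mathbb EZ\bar g(Z)=-\mathbb E\bar g(Z)^2$. In particular,
$$n\,\mathbb E\min\{1,g(Z)^2\}\le\ell^2,\qquad|\mathbb E\bar g(Z)|+|\mathbb EZ\bar g(Z)|\le n^{-3/4}.\tag{A}$$

The rest of this section uses only (A) and the monotonicity of $y$. So Theorem 1 also holds when the signals are computed from any other standardisation satisfying (A). Write $g_i:=g(Z_i)$, $b_n:=\sqrt n(F_n-\Phi)$ and $d_n:=\sqrt n(F-\Phi)1_B$.

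**Lemma 3.** *We have $\|d_n\|^2\le6nD_0(F)\le6\ell^2$, $\delta_{1n}\to0$, $\delta_{2n}\to0$, and*
$$G_n\ge\|d_n\|^2+\sum_ig_i^2\,1\{|Z_i|>\beta+1/\beta\}-\tau.\tag{5}$$

*Proof.* The first bound follows from Lemma 1(c) and (e).

Let $[x]$ be the point of $B$ nearest to $x$. Then $\delta_{jn}=\sqrt n\,\mathbb E\int_{[Z]}^{[y(Z)]}h_{j-1}$. The event $\{|g(Z)|>1\}\cup\{|Z|>\beta-1\}$ has probability $n^{-1+o(1)}$. Outside it, the inner integral equals $\bar g(Z)$ for $j=1$ and $Z\bar g(Z)+\bar g(Z)^2/2$ for $j=2$. On it, the integral is $O(\ell)$. So (A) gives $\delta_{1n},\delta_{2n}\to0$.

If $|Z|>\beta+1/\beta$, Lemma 1(e) shows that no point of $B$ lies between $Z$ and $y(Z)$. By (4) and Lemma 1(b),
$$\|d_n\|^2\le(1+k^{-1/5})\,n\int_Bm_F\le n\,\mathbb E[g(Z)^2;|Z|\le\beta+1/\beta]+\tau.$$
The corresponding part of $G_n$ has variance at most $k^{-1/2}\ell^2$, and (5) follows. ∎

**Lemma 4.** *Let $E_n:=\{G_n\le n^{0.7}\}$ and $\omega_n:=G_n/(2\sqrt n)$. On $E_n$,*
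$$\sqrt n\,\overline X_n=\xi_{1n}+\tau,\qquad\sqrt n(S_n-1)=\xi_{2n}/\sqrt2+\omega_n+\tau.$$
*On $E_n^c$, we have $R_n,T_n\ge cn^{0.4}$.*

*Proof.* By (A) and Chebyshev's inequality, $\sum\bar g(Z_i)$ and $\sum Z_i\bar g(Z_i)$ are $O_P(n^{1/4})$. Only $O_P(\ell^2)$ indices have $|g_i|>1$, and $\max|Z_i|\le2\sqrt\ell$ with probability tending to one. By Cauchy–Schwarz, $\sum g_i$ and $\sum Z_ig_i$ are therefore $O_P(n^{1/4}+\ell^2\sqrt{G_n})$. This gives the formula for $\overline X_n$, and also
$$S_n^2=1+\sqrt{2/n}\,\xi_{2n}+G_n/n+O_P\big(n^{-3/4}+\ell^2\sqrt{G_n}/n+\ell^4G_n/n^2\big).$$
On $E_n$, taking the square root adds an error $O_P(n^{-0.6})$, which gives the formula for $S_n$.

On $E_n^c$ we get $S_n\ge1+n^{-0.3}/3$. For $0<t\le1$ we have $\sup|F-\Phi|\le t+D_0(F)/t^2$, so $\sup|F_n-\Phi|=o_P(n^{-0.3})$. Since $\widehat F_n(x)=F_n(\overline X_n+S_nx)$, it follows that $|\widehat F_n-\Phi|\ge cn^{-0.3}$ on $[\frac12,1]$ if $\overline X_n\ge0$, and on $[-1,-\frac12]$ otherwise. This bounds $T_n$, and Lemma 1(a) and (b) bound $R_n$. ∎

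**Lemma 5.** *(a) $\|b_n-b_n^0-d_n\|_B=\tau$.*

*(b) $\|b_n\|^2_{\{\beta<|x|\le a\}}=\Delta_n-\|d_n\|^2+o_P(1+\Delta_n)$ and $\|b_n\|_{\{|x|>a\}}=\sqrt{L_n}+o(1)$.*

*(c) Let $x_0\ge a$ satisfy $\ell s(x_0)\to\infty$ and $n\|F-\Phi\|^2_{[-x_0,x_0]}\to0$. Then $L_n=o_P(1)$ on $\{\max|X_i|\le x_0\}$. In particular, $L_n=o_P(1)$ when $F=\Phi$.*

*Proof.* (a) The events $\{X_i\le x\}$ and $\{Z_i\le x\}$ are nested. So the expected squared norm is at most $\int_B|F-\Phi|/\varphi\le K\beta k^{-1/5}$.

(b) We have $n\operatorname{Var}F_n(x)\le\Phi(-|x|)+|F-\Phi|(x)$. By (1), (2) and Cauchy–Schwarz,
$$\mathbb E\,n\|F_n-F\|^2_{\{\beta<|x|\le a\}}\le o(1)+K\sqrt{\Delta_n/\ell}.$$
This gives the first claim. For the second, use $|b_n|=|r_n-s|/\sqrt n$ and $\int_{|x|>a}s^2/(n\varphi)\le2/a^2$.

(c) Let $r=\mathbb Er_n$ be the tail function of $F$. Where $s\le1$, we have $\mathbb Er_n^2\le r+r^2\le5+4(r-s)^2$. Integrate against $1/(n\varphi)$ over $a<|x|\le x_0$ and use (1). For $F=\Phi$, take $s(x_0)=\ell^{-1/2}$. ∎

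The next two propositions establish the decomposition
$$Q_n-\kappa_n=\zeta_n+2\langle b_n^0,d_n\rangle+\Sigma_n+o_P(1+\Sigma_n).\tag{6}$$

**Proposition 2.** *Relation (6) holds for $T_n$ on $E_n$. It holds for $C_n$ on $E_n':=\{\max|X_i|\le3\sqrt\ell\}$. On the complement of $E_n'$, both $C_n$ and $L_n$ exceed $cn^{0.4}$.*

*Proof.* Work on $E_n$. Put $I:=[-3\sqrt\ell,3\sqrt\ell]$, $\Psi(t):=\Phi((t-\overline X_n)/S_n)$ and
$$w_n:=\xi_{1n}e_1+(\xi_{2n}/\sqrt2+\omega_n)e_2 .$$
Both $\overline X_n$ and $S_n-1$ are $O_P(n^{-0.3})$. Lemma 4 and Taylor's formula give, uniformly on $I$,
$$S_n\,\varphi\big((t-\overline X_n)/S_n\big)=(1+\tau)\varphi(t),\qquad\sqrt n(F_n-\Psi)=b_n-w_n+\tau\varphi.$$

Substitute $t=\overline X_n+S_nx$ in $T_n$. The new end points are within $O_P(n^{-0.29})$ of $\pm a$. The integrand is $O_P(k^2)$ there, because $r_n(\pm\beta)=O_P(k)$. Hence
$$T_n=(1+\tau)\big(\|b_n-w_n\|_{[-a,a]}+\tau\big)^2+\tau.\tag{7}$$

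For $j=1,2$ we have $\|e_j\|_{B^c}=n^{-1/2+o(1)}$, while $\omega_n\le n^{0.2}$. So $\|w_n\|_{B^c}=\tau$, and Lemma 2 gives $\langle b_n^0,w_n\rangle_{B^c}=\tau$. Lemma 3 gives $\langle d_n,w_n\rangle=o_P(1+\omega_n)$. Expanding the square, we obtain
$$\|b_n^0+d_n-w_n\|_B^2=\kappa_n+\zeta_n+2\langle b_n^0,d_n\rangle+\|d_n\|^2+\omega_n^2+o_P(1+\omega_n^2).$$
This norm is $O_P(\ell+\omega_n)$, so errors of size $\tau$ do not affect the expansion. Combining it with (7) and Lemma 5(a) and (b) proves (6) for $T_n$.

On $E_n'$ we have $G_n\le25\ell\sum\min\{1,g_i^2\}=O_P(\ell^3)$. So $E_n$ holds and $\omega_n=\tau$. The part of $C_n$ with $t\notin I$ is at most $\int_{|x|>a}s^2/(n\varphi)\to0$. The same computation on $I$ proves (6) for $C_n$.

Off $E_n'$, (1) gives $L_n\ge n$. There, either $E_n$ fails and Lemma 4 applies, or some $|Y_i|$ exceeds $2.9\sqrt\ell$ and (1) gives $C_n\ge n$. ∎

Call $Z_i$ *extreme* if $s(Z_i)<2k$, and *central* otherwise. Let $\mathcal G_n$ be generated by the indices and values of the extreme $Z_i$. By Lemma 1(e), a central $Z_i$ has $|X_i|<\beta$, and the central part of $G_n$ has expected conditional variance at most $k^{-1/2}\ell^2$. Hence
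$$L_n\text{ is }\mathcal G_n\text{-measurable},\qquad G_n=\mathbb E[G_n\mid\mathcal G_n]+\tau.\tag{8}$$

**Proposition 3.** *Relation (6) holds for $R_n$ on $E_n$. Moreover,*
$$G_n+\|d_n\|^2\le2\Sigma_n^{\rm CVM}+o_P(1+\Sigma_n^{\rm CVM}).\tag{9}$$

*Proof.* We average out the central noise. Let $\widetilde F:=\mathbb E[F_n\mid\mathcal G_n]$ and $\widetilde\Phi:=\mathbb E[\Phi_n\mid\mathcal G_n]$. These random distribution functions agree with $F_n$ and $\Phi_n$ outside $B$. At a fixed point, each is an average of $n$ iid variables with values in $[0,1]$ that are constant off an event of probability $4k/n$. By (1),
$$\mathbb E\,n\|\widetilde F-F\|_B^2+\mathbb E\,n\|\widetilde\Phi-\Phi\|_B^2\le\frac{8k}{n}\int_B\frac1\varphi\le\frac K\ell.\tag{10}$$

Lemma 5, applied with $F=\Phi$, now gives $n\|\widetilde\Phi-\Phi\|^2=o_P(1)$. So $n\mathcal W^2(\widetilde\Phi,\Phi)=o_P(1)$ by Lemma 1. Since $\widetilde F$ is the image of $\widetilde\Phi$ under the monotone map $y$, we have $n\mathcal W^2(\widetilde F,\widetilde\Phi)=\mathbb E[G_n\mid\mathcal G_n]$. The triangle inequality and (8) yield
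$$n\mathcal W^2(\widetilde F,\Phi)=G_n+o_P(1+G_n).\tag{11}$$

Write $F_n=U_n\circ F$, with $U_n$ a uniform empirical distribution function. Apply Doob's inequality to the reverse martingale $U_n(u)/u$ for $u\ge k/(2n)$, and symmetrically near 1. This gives
$$\mathbb E\sup_B\frac{|F_n-F|}{\Phi(-|x|)}\le Kk^{-1/2}.$$
By Jensen's inequality the same bound holds for $\widetilde F$. So Lemma 1(b) applies on $B$, with $\eta=\tau$, to both $F_n$ and $\widetilde F$. With Lemma 5(a) and (10), we get
$$n\int_Bm_{F_n}=\|b_n^0+d_n\|_B^2+\tau,\qquad n\int_Bm_{\widetilde F}=\|d_n\|^2+o_P(1+\|d_n\|).$$

Outside $B$ we have $m_{F_n}=m_{\widetilde F}$. Therefore (11) and (5) give
$$n\int_{B^c}m_{F_n}=G_n-\|d_n\|^2+o_P(1+G_n).$$
The left side is at most $2\|b_n\|^2_{B^c}$, so Lemma 5(b) proves (9). Adding the integral over $B$ gives
$$n\mathcal W^2(F_n,\Phi)=\|b_n^0\|_B^2+2\langle b_n^0,d_n\rangle+G_n+o_P(1+G_n).$$
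Finally, $F_n^{-1}=\overline X_n+S_n\widehat F_n^{-1}$ yields the identity
$$S_nR_n=n\mathcal W^2(F_n,\Phi)-n\overline X_n^2-n(S_n-1)^2 .$$
On $E_n$ we have $\omega_n+\omega_n^2\le n^{-0.3}G_n$, so Lemma 4 gives (6). ∎

*Proof of Theorem 1.* By Appendix 2, it suffices to treat $R_n$, $T_n$ and $C_n$. By Proposition 1 and passage to subsequences, we may assume that (A) holds and that $\|d_n\|$ converges in $[0,\infty]$.

Relation (6) holds except on an event where both $Q_n-\kappa_n$ and $\Sigma_n$ tend to infinity. In every case $\Sigma_n\ge\|d_n\|^2-\tau$, by definition or by (5). Lemma 2 gives $\zeta_n=O_P(1)$ and $\langle b_n^0,d_n\rangle=O_P(\|d_n\|)$. These facts prove (i).

In case (ii), $\|d_n\|$ must be bounded, and Bessel's inequality gives $|\delta|^2\le\lim\|d_n\|^2\le\Sigma$. Lemmas 2 and 3 and the central limit theorem give
$$\zeta_n+2\langle b_n^0,d_n\rangle\to\zeta(\delta)-|\delta|^2\quad\text{in law}.$$
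They also show that the left side is approximated in probability by fixed polynomials in finitely many $\xi_{jn}$.

It remains to prove independence. By (8), $\Sigma_n$ is $\mathcal G_n$-measurable up to $o_P(1+\Sigma_n)$. Replace each extreme $Z_i$ by an independent draw from the law of a central one. The new sample is independent of $\mathcal G_n$, and each $\xi_{jn}$ changes by $O_P(k\ell^{j/2}/\sqrt n)=o_P(1)$. Thus $\Sigma_n$ and the $\xi_{jn}$ are asymptotically independent, and (6) gives (ii). ∎

## 5. Power and relative efficiency of the tests

We need three facts about the limit law.

First, $\zeta(\delta)$ has a bounded continuous density, because its characteristic function is integrable. Its support is $\mathbb R$. Indeed, the first term ranges over a half-line, and the sum is unbounded below: the terms up to $p$ can be close to $-\sum_{j=3}^p1/j$, while the remainder has mean at most $|\delta|^2$.

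Second, $\mathbb P(\zeta(\delta)>t)$ is strictly increasing in each $|\delta_j|$, as is seen by conditioning on the other terms.

Third, $t\mapsto\mathbb P(\zeta\le t)$ is log-concave. For the partial sums this follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave, and the property passes to the limit. Hence $f_\zeta(q)>0$ and
$$\mathbb P(\zeta\le q-t)\le(1-\alpha)\,e^{-t/\theta_\alpha},\qquad\theta_\alpha:=\frac{1-\alpha}{f_\zeta(q)}.\tag{12}$$

Under normality all signals tend to zero, so each critical value is $\kappa_n+q+o(1)$. In Theorem 1(ii), the power therefore tends to
$$\mathbb P(\zeta(\delta)+\Gamma>q).\tag{13}$$

**Theorem 2.** *For each of SW, TCVM and CVM, $\inf_F\pi_n(F)\to\alpha$, where the infimum is over all distributions. For every sequence $F^{(n)}$,*
$$\pi_n^{\rm SW}(F^{(n)})\to1\iff nD(F^{(n)})\to\infty,\qquad\pi_n^{\rm SW}(F^{(n)})\to\alpha\iff nD(F^{(n)})\to0.$$

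*Proof.* Pass to a subsequence as in Theorem 1. By the first two facts, the limiting power is at least $\alpha$. It equals $\alpha$ if and only if $\Sigma=0$ a.s., and it equals 1 if and only if $\Sigma=\infty$ a.s. For SW,
$$\mathbb Ee^{-G_n}=\big(1-\mathbb E[1-e^{-g(Z)^2}]\big)^n,$$
and the inner expectation lies between $(1-e^{-1})D(F)$ and $D(F)$. So the two cases correspond to $nD\to0$ and $nD\to\infty$. ∎

Thus the sample size at which SW begins to detect a nearly normal $F$ is of order $1/D(F)$, uniformly in $F$. The divergent noise $\kappa_n$ costs nothing.

To compare tests, let $N=N_n\ge n$ be integers and $\lambda_n:=N/n$. Say that test II *matches* test I with factor $\lambda_n$ if
$$\limsup_{n\to\infty}\ \sup_F\ \big[\pi_n^{\rm I}(F)-\pi_N^{\rm II}(F)\big]\le0.$$

**Theorem 3.** *In each row, the condition is necessary and sufficient for test II to match test I.*

| Test II ($\lambda_n n$ observations) | Test I ($n$ observations) | Condition |
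|---|---|---|
| CVM | SW | $\liminf\lambda_n\ge2$ |
| CVM | TCVM | always holds |
| TCVM | SW | $\lambda_n/\sqrt{\ln n}\to\infty$ |
| TCVM | CVM | $\lambda_n/\sqrt{\ln n}\to\infty$ |
| SW | TCVM | $\lambda_n(\ln\ln n)^2/\sqrt{\ln n}\to\infty$ |
| SW | CVM | $\liminf\lambda_n(\ln\ln n)^2/\ln n\ge2\theta_\alpha$ |

*Proof.* Necessity is proved in Appendix 1. For sufficiency, take any sequence $F^{(n)}$ and pass to subsequences along which the quantities below converge, possibly to infinity. We may assume that the power of II does not tend to 1. By Proposition 1 we may then take $F=F^*$. By Theorem 2, we are done whenever the signal of I tends to 0. The functions $s$ and $r$, and the number $\ell$, refer to size $n$ unless stated otherwise.

*Case II = CVM.* Here $\Delta_N$ is bounded. By (9), $G_N$ does not tend to infinity, so $ND(F)$ is bounded too. If $\lambda_n\to\infty$, then $nD(F)\to0$ and $\Delta_n\le\Delta_N/\lambda_n\to0$, so both competing signals vanish.

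Let $\lambda_n\to\lambda<\infty$, and let $\delta$ and $\Delta$ be the limits at size $n$. Then $\delta_{jN}\to\sqrt\lambda\,\delta_j$, because
$$|\delta_{jN}-\sqrt{\lambda_n}\,\delta_{jn}|\le\sqrt{\Delta_N}\,\|e_j\|_{B^c}\to0.$$

We claim that, for each $\varepsilon>0$,
$$L_N\to\infty\quad\text{on }\{\max_{i\le N}|g_i|>\varepsilon\}.\tag{14}$$
In proving this, $a$ and $s$ refer to size $N$. With probability tending to one, $\max|Z_i|\le a+\varepsilon/4$. If some $|X_i|$ exceeds $a+\varepsilon/4$, then (1) gives $L_N\ge c/(\ell s(a+\varepsilon/4))\to\infty$.

Otherwise there is a $z$ with $|z|,|y(z)|\le a+\varepsilon/4$ and, say, $y(z)>z+\varepsilon$; the other sign is symmetric. On $[z+\varepsilon/2,z+3\varepsilon/4]\subset[-a,a]$ we then have
$$\Phi(x)-F(x)\ge\Phi(x)-\Phi(x-\varepsilon/2)\ge c\,\Phi(-|x|).$$
This forces $\Delta_N\ge c\,s(a-\varepsilon/8)/\ell\to\infty$, a contradiction. So (14) holds.

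Choose $\varepsilon_n\to0$ so slowly that (14) still holds, and let
$$\nu:=\lim n\,\mathbb P(|g(Z)|>\varepsilon_n),\qquad\gamma:=\lim n\,\mathbb E[g(Z)^2;|g(Z)|\le\varepsilon_n]<\infty.$$
By Chebyshev's inequality, the terms with $|g_i|\le\varepsilon_n$ contribute $\gamma+o_P(1)$ to $G_n$ and $\lambda\gamma+o_P(1)$ to $G_N$. By (14), the limiting CVM signal at size $N$ is finite with probability at most $e^{-\lambda\nu}$. In particular $\nu<\infty$.

At size $n$, with probability tending to $e^{-\nu}$, no $|g_i|$ exceeds $\varepsilon_n$. So the limiting acceptance probabilities of SW and TCVM are at least
$$e^{-\nu}\,\mathbb P(\zeta(\delta)+\gamma-|\delta|^2\le q)\quad\text{and}\quad e^{-\nu}\,\mathbb P(\zeta(\delta)+\Delta-|\delta|^2\le q),$$
and $\gamma,\Delta\ge|\delta|^2$. At size $N$, (9) and $\Delta_N\ge\lambda_n\Delta_n$ give
$$\Gamma^{\rm CVM}\ge\gamma_*:=\lambda\max\big\{\tfrac12(\gamma-|\delta|^2),\ \Delta-|\delta|^2\big\}\quad\text{a.s.}$$
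So CVM accepts with limiting probability at most $e^{-\lambda\nu}\,\mathbb P(\zeta(\sqrt\lambda\,\delta)+\gamma_*\le q)$. This does not exceed the bound for SW when $\lambda\ge2$, nor the bound for TCVM when $\lambda\ge1$.

*Case II = TCVM.* Again $\Delta_N$ is bounded. Lemma 1(d) gives $ND(F)\le K\sqrt{\ln N}$. So $nD(F)\to0$ and the SW signal vanishes.

Define $x_0>0$ by $s(x_0)=\ell^{-1/2}$. Then $x_0\le a_N$, and
$$n\|F-\Phi\|^2_{[-x_0,x_0]}\le\Delta_N/\lambda_n=o(\ell^{-1/2}).$$
By (3), $r(\pm x_0)\to0$. Lemma 5(c) now shows that the CVM signal vanishes.

*Case II = SW.* By Theorem 2, $nD(F)\le K/\lambda_n$. Under either condition, $\ell^{1/4}nD(F)\to0$. Define $x_0>0$ by $s(x_0)=(\ln\ell)/\ell$, and put
$$r^*:=\sup\{r(x):\ |x|\le x_0,\ r(x)>\ell^{1/8}s(x)\},\qquad\sup\emptyset:=0.$$

By Lemma 1(e), such an $x$ lies outside $B$ and has $r(x)\le2k$. Every $z$ of the same sign with $r(x)/2\le s(z)<r(x)$ is carried at least as far as $x$ by $y$. By (1), it moves by at least $c\ln\ell/\sqrt\ell$. Hence
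$$r^*\le K\,nD(F)\,\frac{\ell}{(\ln\ell)^2}\le\frac{K\ell}{\lambda_n(\ln\ell)^2}.$$
Use Lemma 1(c) where $r\le\ell^{1/8}s$, and (1) elsewhere. For $t\in\{a,x_0\}$ this gives
$$n\|F-\Phi\|^2_{[-t,t]}\le6\ell^{1/4}nD(F)+\frac{K(r^*)^2}{\ell s(t)}.\tag{15}$$
Under the condition for TCVM, $r^*=o(\sqrt\ell)$. So $\Delta_n\to0$ and the TCVM signal vanishes.

Under the condition for CVM, $r^*$ is bounded, and (15) tends to zero at $t=x_0$. Put
$$\nu:=\lim\,[r(x_0)+r(-x_0)]<\infty,\qquad\theta:=\lim\frac{\lambda_n(\ln\ell)^2}{2\ell}\ge\theta_\alpha .$$
By Lemma 5(c), CVM accepts with limiting probability at least $(1-\alpha)e^{-\nu}$. If $\theta=\infty$, then $r^*\to0$ and $\nu=0$, and we are done.

Let $\theta<\infty$ and $\varepsilon>0$. Each $z>0$ with $\varepsilon\le s(z)<r(x_0)$ is carried beyond $x_0$. By (1), it moves by at least $(1+o(1))\ln\ell/\sqrt{2\ell}$. The same holds on the left. Among $Z_1,\dots,Z_N$ there are at least $\lambda_n(\nu-2\varepsilon-o_P(1))$ such points, and all have modulus above $\beta_N+1/\beta_N$. So (5) gives $\Gamma^{\rm SW}\ge\theta\nu$ at size $N$. By (12), SW accepts with limiting probability at most $(1-\alpha)e^{-\nu}$. ∎

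The factor 2 is lost only outside $B$, where the weight can be raised at no cost under the null hypothesis. Let M be the level-$\alpha$ test that rejects for large values of
$$M_n:=\int_{B}\frac{\widehat b_n^2(x)}{\varphi(x)}\,dx+2\int_{B^c}\frac{\widehat b_n^2(x)}{\varphi(x)}\,dx .$$

**Theorem 4.** *Under normality, $M_n-\kappa_n\to\zeta$ in law. The test M matches each of SW, TCVM and CVM with factor 1. There are alternatives along which $\pi_n^{\rm M}\to1$ and $\pi_n^{\rm SW}\to\alpha$.*

A test can often be improved asymptotically by joining to it a test of vanishing level. The point here is that a single weighted Cramér–von Mises statistic does everything that SW does.

*Proof.* Under normality, the change of variables in Proposition 2 and Lemma 5 give $\|\widehat b_n\|_{B^c}=o_P(1)$. So $M_n-C_n=o_P(1)$, and the critical value is $\kappa_n+q+o(1)$.

For every sample, $M_n\ge C_n\ge T_n$. If $M_n\le\ell$, then $nD_0(\widehat F_n)\le R_n\le2\ell$. Lemma 1(b) and (e), applied to $\widehat F_n$, then give $R_n\le M_n/(1-k^{-1/5})\le M_n+o(1)$. So M rejects whenever one of $R_n,T_n,C_n$ exceeds a certain threshold $\kappa_n+q+o(1)$. The limits in Theorem 1 have no finite atoms, so M matches the three tests.

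The last claim is shown in Appendix 1. ∎

## 6. Conclusions

The asymptotic power of each test, against any alternative, is determined by a sequence of Hermite coefficients and one nonnegative random variable. For Shapiro–Wilk, the single number $D(F)$ decides what can be detected.

The weight $1/\varphi$ does yield a competitor to Shapiro–Wilk, with worst-case efficiency exactly $1/2$ and unbounded best-case efficiency. Truncation at $\pm a_n$ destroys this guarantee and brings no asymptotic gain against any alternative.

These results concern a fixed level, and some error terms decay only as powers of $1/\ln n$. They are therefore compatible with the advantage of truncation against short tails that Kalemkerian observed at $n=50$.

## 7. Appendix 1. Performance against the extremal alternatives

In each alternative below, $X=y(Z)$ with $y(z)=z$ for $z\le x_1$. The points $x_1,x_2$ are positive and are specified through $s$ at size $n$. The parameters $t,\nu>0$ are fixed. The variable $\Pi$ is Poisson with mean $\nu$, and $\Pi_\infty$ equals $\infty$ if $\Pi>0$ and $0$ otherwise.

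Table 1. Limiting signals at size $n$.

| No. | $y(z)$ for $z>x_1$ | $s(x_1)$ | $s(x_2)$ | SW | TCVM | CVM |
|---|---|---|---|---|---|---|
| 1 | $x_1$ | $2t\ell$ | – | $2t$ | $t$ | $t$ |
| 2 | $z+1$ | $\nu$ | – | $\Pi$ | $0$ | $\Pi_\infty$ |
| 3 | $\max(z,x_2)$ | $t\sqrt{2\ell}$ | $1$ | $0$ | $t^2$ | $t^2$ |
| 4 | $\max(z,x_2)$ | $\nu$ | $1/(\ell\ln\ell)$ | $0$ | $0$ | $\Pi_\infty$ |

At every size between $n$ and $\ell n$, these alternatives satisfy (A) and have $d_n=0$. So (13) applies with $\delta=0$. In Nos. 1 and 3, $L_n$ is at most its value for the normal sample, and so tends to zero. The same is true in Nos. 2 and 4 when no $Z_i$ exceeds $x_1$.

We now verify the table and prove necessity in Theorem 3. Each time, we work along a subsequence on which the stated condition fails.

**No. 1.** Mills' ratio gives
$$\mathbb E(Z-x_1)_+^2\sim\frac{2\Phi(-x_1)}{x_1^2},\qquad \mathbb E(Z-x_1)_+^4\sim\frac{24\Phi(-x_1)}{x_1^4},\qquad\int_{x_1}^{a_N}\frac{\Phi(-x)^2}{\varphi(x)}\,dx\sim\frac{\Phi(-x_1)}{x_1^2}.$$
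So $G_n\to2t$. If $\lambda_n\to\lambda<2$, the CVM signal at size $N$ tends to $\lambda t<2t$, and CVM does not match SW.

**No. 2.** Here $G_n\to\Pi$. A single displaced point makes $L_n\to\infty$, by (1). So, for small $\nu$, SW and CVM have limiting power at least $\alpha+c\nu$.

Since $|F-\Phi|\le\nu/n$, (1) gives $\Delta_N\le K\lambda_n^2\nu^2/\ell$. Also $G_N^2/N\to0$. If $\lambda_n=O(\sqrt\ell)$, TCVM has limiting power at most $\alpha+K\nu^2$. Taking $\nu$ small shows that it matches neither test.

**Nos. 3 and 4.** In both, $\sup g\to0$, so $G_N$ concentrates at its mean when that mean is bounded. Given $Z>x_1$, the excess $Z-x_1$ is of order $\ell^{-1/2}=o(x_2-x_1)$. Hence, by (1),
$$n\,\mathbb Eg(Z)^2\sim s(x_1)(x_2-x_1)^2\sim\frac{s(x_1)}{2\ell}\ln^2\frac{s(x_1)}{s(x_2)}.\tag{16}$$

In No. 3, $\Delta_n=\int_{x_1}^a(s(x_1)-s)^2/(n\varphi)\to t^2$. If $\lambda_n(\ln\ell)^2/\sqrt\ell$ is bounded, (16) bounds the limiting SW signal at size $N$ by $Kt$. Taking $t>K$ shows that SW does not match TCVM.

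In No. 4, $\Delta_n\le K\nu^2/\ell\to0$, and a single $Z_i>x_1$ gives $L_n\ge c\ln\ell$. So CVM accepts with limiting probability $(1-\alpha)e^{-\nu}$. If $\lambda_n(\ln\ell)^2/(2\ell)\to\theta<\theta_\alpha$, then by (16) SW accepts at size $N$ with limiting probability
$$\mathbb P(\zeta\le q-\theta\nu)=(1-\alpha)(1-\nu\theta/\theta_\alpha)+o(\nu).$$
This is the larger of the two for small $\nu$, so SW does not match CVM. The proof of Theorem 3 is complete.

Finally, take No. 4 with $s(x_1)=\ln\ell$. Then $L_n\to\infty$ in probability, while $nD(F)\to0$ by (16). This gives the last claim of Theorem 4.

The same expansions cover the Anderson–Darling test (AD) with estimated parameters.

**Proposition 4.** *SW matches AD whenever $\lambda_n\to\infty$. AD does not match SW with factor $\lambda_n=\lfloor\ln n\rfloor$.*

*Proof.* The AD statistic is $\|\widehat b_n\sqrt\psi\|^2$, where $\psi:=\varphi^2/(\Phi(1-\Phi))$ is bounded and $\psi/\varphi\le K(1+|x|)$. Assume (A) and $\mathbb P(E_n')\to1$. After the change of variables in Proposition 2, the region outside $B$ contributes $O_P(\ell k^2/n)$. Hence
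$$\|\widehat b_n\sqrt\psi\|=\big\|(b_n^0-\xi_{1n}e_1-\xi_{2n}e_2/\sqrt2)\sqrt\psi\big\|_B+O(\|d_n\|)+o_P(1).$$
The first term does not depend on $F$. By the central limit theorem in Hilbert space, its square tends in law to a weighted sum of chi-squared variables. So the power of AD tends to $\alpha$ if $\|d_n\|\to0$.

If $\lambda_n\to\infty$ and the power of SW at size $N$ stays away from 1, then $nD(F)\to0$. So $\mathbb P(E_n')\to1$, and $\|d_n\|\to0$ by Lemma 3. This proves the first claim. For the second, use No. 1 at size $N$. ∎

## 8. Appendix 2. From $R_n$ to the Shapiro–Wilk statistic

We use the following theorem of Leslie (1984), on which Leslie et al. (1986) also rely. In Euclidean norm,
$$|V^{-1}\mu-2\mu|\le K(\ln n)^{-1/2}.\tag{17}$$

Put $z_i:=\Phi^{-1}(i/n)$. Since $1/\Phi$ is convex, Jensen's inequality gives $1/\Phi(\mu_i)\le n/(i-1)$ for $i\ge2$. By symmetry, $z_{i-1}\le\mu_i\le z_i$.

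For $1\le j<n/2$ we have $z_{j+1}-z_j\le K/(j\sqrt{\ln(n/j)})$, and the squares of these bounds sum to $O(1/\ell)$. For the last cell,
$$a\le\mu_n\le a+n\mathbb E(Z-a)_+\le a+1/a,\qquad n\mathbb E(Z-a)_+^2\le2/a^2.$$
Hence $n\int_0^1(\mu_{\lceil nu\rceil}-\Phi^{-1}(u))^2du\le K/\ell$. By (17), the step function with values $(V^{-1}\mu)_i/2$ is within $K(n\ell)^{-1/2}$ of $\Phi^{-1}$ in $L^2(0,1)$.

Let $\vartheta'$ and $\vartheta$ be the angles that $\widehat F_n^{-1}$ makes with this step function and with $\Phi^{-1}$. Then $|\vartheta-\vartheta'|\le K(n\ell)^{-1/2}$, $W_n=\cos^2\vartheta'$ and $R_n=2n(1-\cos\vartheta)\le2n$. So, for every sample with $S_n>0$,
$$\Big|\sqrt{n(1-W_n)}-\sqrt{R_n\big(1-R_n/(4n)\big)}\Big|\le K\ell^{-1/2}.$$
If $R_n\le\sqrt\ell$, this gives $n(1-W_n)=R_n+O(\ell^{-1/4})$. Otherwise both statistics exceed $\sqrt\ell/3$, which is of larger order than $\kappa_n$. Thus Theorem 1 for $R_n$ implies Theorem 1 for $n(1-W_n)$.
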